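\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\La}{\mathcal{L}_\alpha}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Approximately Convex Bandits,\\
with Long-term Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function is $\alpha$-approximately convex if it lies between a convex function and $\alpha$ times that function. Existing online algorithms for this class rely on an oracle for subgradients of the hidden convex function. We determine what is achievable when the learner sees only the value at the point it plays. For adversarial $[0,1]$-valued costs on convex bodies in $\real^d$, we find the minimax $\beta$-regret for all ratios $\beta\ge\alpha\ge1$, all dimensions $d$ and all horizons $T$, up to a factor polynomial in $d$ and $\log T$. For $\beta>\alpha$ and a long enough horizon, it is
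\[
\frac{\beta}{\beta-\alpha}\left(\frac{\alpha(\beta-1)}{\beta-\alpha}\right)^{d}.
\]
Every ratio above $\alpha$ therefore admits regret polylogarithmic in $T$, while at $\beta=\alpha>1$ the rate is $T^{(d+1)/(d+2)}$. The same regret bound $R$ holds, with high probability, under $k$ adversarial and approximately convex budget constraints. With a budget of $B_T$, the policy consumes $O((\beta B_T+R)\log(k\beta T))$ of each resource. The upper bound rests on an isoperimetric exploration theorem for convex envelopes, and the lower bound on a nearly perfect fractional packing of a simplex by smaller copies of itself. The results are information-theoretic: our policy is not computationally efficient.
\end{abstract}

\section{Introduction}

In online learning with long-term constraints, a learner picks an action $x_t$ from a convex set $\X\subset\real^d$ in each of $T$ rounds. It pays a cost $f_t(x_t)$ and uses up $g_t(x_t)$ units of a resource, where an adversary supplies both functions. The learner wants to pay little more than the best fixed action that respects a total budget $B_T$, without spending far beyond that budget.

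\citet{SMS25} brought non-convex functions into this model. They assume that each function $f$ is \emph{$\alpha$-approximately convex}, meaning that $h\le f\le\alpha h$ for some convex $h$. Their policy pays at most $\alpha$ times the cost of the benchmark plus $O(\sqrt T)$, and consumes $O(B_T\log T)+\tilde O(\sqrt T)$. In every round it is handed a \emph{generalized subgradient}, which is essentially a subgradient of $\alpha h$. As they point out, the gradient of $f$ cannot serve in its place. Their extension to bandit feedback covers finitely many arms, where the functions are linear and $\alpha=1$.

This leaves open whether approximate convexity itself makes learning possible, or whether the oracle is responsible. Suppose that the learner observes only what it pays and what it consumes. Which approximation ratios can it reach, and with how much regret? We answer this question for all values of the parameters. There are three contributions.

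\begin{enumerate}
\item \textbf{Learning from Function Values:} For $\beta\ge\alpha$, let
\begin{equation}\label{eq:rate}
\rho_T=\max_{\substack{1-\alpha/\beta\,\le\,\gamma\,\le\,1\\ \gamma>0}}\
\min\left\{\gamma T,\ \frac1\gamma\Big(1+\frac{\alpha-1}{\gamma}\Big)^{d}\right\}.
\end{equation}
We give a bandit policy whose cost is at most $\beta$ times that of the benchmark, plus $\rho_T\cdot\mathrm{poly}(d,\log T)$. The guarantee holds on every convex body, with high probability, against an adaptive adversary, and without any continuity assumption.

\item \textbf{Long-term Budget Constraints:} This regret bound continues to hold with several approximately convex resources, all under bandit feedback. Up to a logarithmic factor, the consumption of each is at most $\beta B_T$ plus the regret bound (Theorem~\ref{thm:main}).

\item \textbf{A Matching Lower Bound:} On the simplex, every policy has $\beta$-regret at least $\rho_T/\mathrm{poly}(d)$, even without constraints (Theorem~\ref{thm:lb}). In particular, the base of the exponential dependence on $d$ is determined exactly for every pair $\beta>\alpha$.
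\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Regime & Minimax $\beta$-regret, up to $\mathrm{poly}(d,\log T)$\\
\midrule
$\beta=\alpha=1$ (known) & $\sqrt T$\\[2pt]
$\beta=\alpha>1$, $T\to\infty$ & $(\alpha-1)^{d/(d+2)}\,T^{(d+1)/(d+2)}$\\[2pt]
$\beta>\alpha$, $T$ large & $\frac{\beta}{\beta-\alpha}\big(\frac{\alpha(\beta-1)}{\beta-\alpha}\big)^d$\\[4pt]
$\beta\ge 2d\alpha$ & $\min\{T,\alpha^d\}$\\
\bottomrule
\end{tabular}
\caption{Special cases of \eqref{eq:rate}, for the worst decision set in $\real^d$. For $\beta<\alpha$ the regret is linear in $T$.}
\label{tab}
\end{table}

Table~\ref{tab} lists the main regimes. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} sets up the model and gives an example that separates generalized subgradients from ordinary ones. Section~\ref{sec:explore} contains the exploration theorem, which Section~\ref{sec:policy} turns into a policy. The lower bound is in Section~\ref{sec:lb}, and Section~\ref{sec:conclusion} lists open problems. All deferred proofs are in the appendices.

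\section{Related Work}\label{sec:related}

\paragraph{Online Learning with Long-term Constraints:}
\citet{MTY09} showed that regret and violation cannot both be sublinear when the benchmark satisfies adversarial constraints only in aggregate. For finitely many arms, \citet{ISSS22} obtained a logarithmic competitive ratio. \citet{SV24} used an exponential Lyapunov function to compete with benchmarks that are feasible in every round. \citet{SMS25} extended this method to long-term budgets and to approximately convex functions, a class closely related to the upper-linearizable functions of \citet{PA24}. Our handling of the budgets is their Lyapunov argument, combined with restarts.

\paragraph{Bandit Convex Optimization:}
For $\alpha=1$, regret $\mathrm{poly}(d,\log T)\sqrt T$ was established by \citet{BE16}, and in polynomial time by \citet{BLE17}. The factor depending on $d$ was reduced to $d^{5/2}$ by \citet{L20} and to $d^{3/2}$ by \citet{BJLR26}. We do not improve on this case. For Lipschitz costs with no convexity, the rate is $T^{(d+1)/(d+2)}$ \citep[see][]{KSU08}.

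We borrow several tools from the bandit literature. Exploring with surface measures on geometrically spaced level sets is an idea of \citet{L20}. We convert an exploration distribution into a policy through exploration by optimization \citep{LS20,LG21}, in a variant of the high-probability form due to \citet{FRSS22}. Our rule for thinning out expensive exploration follows \citet{FK21}.

\paragraph{Optimization of Nearly Convex Functions:}
\citet{BLNR15} minimize a fixed function to accuracy $O(\varepsilon)$ in polynomial time when it is within an additive $\varepsilon/d$ of a convex function. Their sampling bounds deteriorate exponentially for larger errors. \citet{SiV15} proved exponential query lower bounds for absolute and relative errors. \citet{RL16} located, up to logarithmic factors, the additive error at which polynomial query complexity is lost. In the adversarial bandit setting, \citet{CHT26} allow additive perturbations of smooth convex costs with total size $C$. Their regret is $\tilde O(T^{2/3}(1+\sqrt C))$, ignoring the dimension. For a fixed $\alpha>1$ the total perturbation can be linear in $T$, so bounds of this kind say nothing about our problem. To our knowledge, the exact base of the exponential was not known even for a single fixed function.

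\section{Problem Formulation}\label{sec:problem}

Let $\X\subset\real^d$ be a convex body, that is, a compact convex set with non-empty interior. Let $T\ge2$ and $1\le\alpha\le\beta<\infty$. Logarithms are natural, and all unspecified constants are universal.

\begin{definition}\label{def:class}
The class $\La$ consists of the functions $f:\X\to[0,1]$ for which some convex $h:\X\to[0,1]$ satisfies $h\le f\le\alpha h$. We call $h$ a \emph{witness} for $f$.
\end{definition}

Apart from the normalization, this is one of the equivalent descriptions of the class in \citet[Theorem~3]{SMS25}. A non-negative combination of members of $\La$ with values in $[0,1]$ is again a member, and the same combination of witnesses is a witness.

In round $t$, the adversary chooses a cost $f_t\in\La$ and consumption functions $g_{t,1},\dots,g_{t,k}\in\La$. It knows the past, but not the randomness that the learner uses in round $t$. The learner plays $x_t\in\X$ and observes only the numbers $f_t(x_t)$ and $g_{t,i}(x_t)$. We assume that the set
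\[
\X^\star=\Big\{x\in\X:\ \sum_{t=1}^Tg_{t,i}(x)\le B_T\ \text{ for all } i\Big\}
\]
is non-empty, and we measure
\[
\Reg_T(\beta)=\sup_{x^\star\in\X^\star}\sum_{t=1}^T\big(f_t(x_t)-\beta f_t(x^\star)\big),
\qquad
\CC_{T,i}=\sum_{t=1}^Tg_{t,i}(x_t).
\]
In the \emph{unconstrained} problem there are no resources, and $\X^\star=\X$.

We use the notation
\[
\Delta=1-\frac\alpha\beta,\qquad
\kappa(\gamma)=1+\frac{\alpha-1}{\gamma},\qquad
\Psi(\gamma)=\frac{\kappa(\gamma)^d}{\gamma}\qquad(0<\gamma\le1).
\]
Note that $\kappa(\gamma)\ge\alpha$, and that $\kappa(\Delta)=\alpha(\beta-1)/(\beta-\alpha)$ when $\beta>\alpha$. The function $\Psi$ is continuous and decreasing, so one of the following cases describes the rate \eqref{eq:rate}.
\begin{enumerate}
\item[(i)] $T\le\alpha^d$, and $\rho_T=T$.
\item[(ii)] $\Delta>0$ and $\Psi(\Delta)\le\Delta T$, and $\rho_T=\Psi(\Delta)$.
\item[(iii)] $\rho_T=\gamma T=\Psi(\gamma)$ for some $\gamma\in(\Delta,1)$.
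\end{enumerate}
The first three rows of Table~\ref{tab} follow from (ii) and (iii). For the last row, note that $\Psi(\Delta)\le\alpha^d/\Delta^{d+1}\le4\alpha^d$ when $\beta\ge2d\alpha$.

\paragraph{Remarks:}
Ratios $\beta<\alpha$ cannot be achieved. Let the cost equal $1$ everywhere except at one uniformly random point, where it equals $1/\alpha$. Then the regret is $(1-\beta/\alpha)T$ almost surely.

\subsection{A Motivating Example: A Hidden Valley}\label{sec:example}

The following example shows that no local information about $f$ can replace a generalized subgradient. Like the constructions of \citet{SiV15} and \citet{RL16}, it hides the direction of descent. Let $\X$ be the unit ball, with $d\ge2$ and $\alpha>1$, and put $r=(1-1/\alpha)/2$. For a unit vector $u$, define
\[
\bar f(y)=\max\{r,\|y\|\},\qquad
h_u(y)=\min_{0\le t\le1}\max\{tr,\ \|y-(1-t)u\|\},\qquad
f_u=\min\{\bar f,\alpha h_u\}.
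\]
The function $h_u$ is convex, because it is a partial minimum of a jointly convex function. It is $1$-Lipschitz and vanishes at $u$, and taking $t=1$ shows that $h_u\le\bar f$. Hence $f_u\in\La$ is $\alpha$-Lipschitz, with witness $h_u$ and $f_u(u)=0$. Given generalized subgradients, the policy of \citet{SMS25} pays $O(\alpha\sqrt T)$ on this cost in every dimension.

\begin{proposition}\label{prop:valley}
Let $u$ be uniform on the sphere, and let the cost be $f_u$ in every round. Suppose that the policy observes the germ of $f_u$ at $x_t$, which includes the value and all derivatives. Then, for every $\beta$,
\[
\E\,\Reg_T(\beta)=\E\sum_{t=1}^Tf_u(x_t)\ \ge\ \frac{\alpha-1}{4\alpha}\min\{T,\lfloor\alpha^{d-1}\rfloor\}.
\]
The same bound holds for the consumption if the cost is zero, $f_u$ is the consumption function, and $B_T=0$.
\end{proposition}

\begin{proof}
The germs of $f_u$ and $\bar f$ agree at $y$ unless $\alpha h_u(y)\le\bar f(y)$. If $\|y\|\le r$, this condition requires some $t\le1/\alpha$ with $\|y-(1-t)u\|\le r/\alpha$. That is impossible, since the norm is at least $2r-r=r$. If $\|y\|>r$, the condition puts $y$ within $\|y\|/\alpha$ of the ray through $u$, so the angle between $y$ and $u$ is at most $\arcsin(1/\alpha)$.

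A cap of angular radius $\arcsin\sigma$ has measure $c_d\int_0^\sigma x^{d-2}(1-x^2)^{-1/2}dx$, which equals $1/2$ at $\sigma=1$. The substitution $x\mapsto\sigma x$ bounds this measure by $\sigma^{d-1}/2$. So, with probability at least $1/2$, the policy behaves as it would against $\bar f$ for the first $\min\{T,\lfloor\alpha^{d-1}\rfloor\}$ rounds. It pays at least $r$ in each of them.
\end{proof}

\section{Exploring an Approximately Convex Function}\label{sec:explore}

Suppose that the learner believes the cost to be $\bar f$, while the true cost $f$ has a much better point $u$. It needs a distribution of actions, chosen without knowing $u$, that is cheap under $\bar f$ and exposes the difference.

A small step towards $u$ need not reveal anything, because the factor $\alpha$ can mask the improvement. We therefore consider the long step $z\mapsto\theta z+(1-\theta)u$, which shrinks volumes by $\theta^d$. The main result of this section says that $\theta^d$ is the only exponential loss. Put $J=\lceil d\log T/\log(5/4)\rceil$.

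\begin{theorem}[Exploration]\label{thm:explore}
Let $P\subset\real^d$ be a polytope with non-empty interior, and let $\phi:P\to[0,1]$ be a maximum of finitely many affine functions. There is a probability measure $\mu$ on $P$ with the following property. For all $u\in P$ and $\theta\in(0,1)$ there is a level $s$ such that, for every continuous convex $h:P\to\real$ and every $v\in\real$, the sets
\[
E_1=\{\phi\le s,\ h>v\},\qquad
E_2=\{\phi\ge s-1/T,\ \ h\le\theta v+(1-\theta)h(u)\}
\]
satisfy
\[
\mu(E_1\cup E_2)\ \ge\ \frac{\theta^d}{32d^2(J+1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:explore}. It finds a level set of $\phi$ whose shrunken copy lies partly inside it and partly outside, and then applies an isoperimetric inequality within the copy.

We next pass to finite sets of actions and comparators. The following standard lemma is proved in Appendix~\ref{app:grid}.

\begin{lemma}\label{lem:grid}
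There are a full-dimensional polytope $P\subset\operatorname{int}\X$, a triangulation of $P$ with finite vertex set $A$, a set $U\subset P$ with $|U|\le(3dT^4)^d$, and a map $x\mapsto u(x)$ from $\X$ to $U$, such that every convex $h:\X\to[0,1]$ satisfies:
\begin{enumerate}
\item[(a)] $h$ is continuous on $P$ and varies by at most $T^{-2}$ on each simplex of the triangulation;
\item[(b)] $h(u(x))\le h(x)+3T^{-2}$ for all $x\in\X$.
\end{enumerate}
\end{lemma}

Fix $\gamma\in(0,1)$ with $\Psi(\gamma)\le T$. In particular, $\alpha\le T$. Set
\begin{equation}\label{eq:params}
\theta=\frac{1-\frac1{2d}}{\kappa(\gamma)},\qquad
a=\alpha\theta,\qquad
b=\frac{\alpha(1-\theta)}{1-a},\qquad
\eta=\frac{\gamma}{6d},\qquad
\Gamma=\frac{5120\,d^4(J+1)}{\eta\,\theta^d}.
\end{equation}
These parameters satisfy
\begin{equation}\label{eq:facts}
1-a\ge\frac1{2d},\qquad b\le2dT,\qquad
\Gamma=O\big(d^6\Psi(\gamma)\log T\big),\qquad
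\frac{b}{1-3\eta}\le\frac{\alpha}{1-\gamma}.
\end{equation}
The first two bounds use $\alpha\le\kappa(\gamma)$ and $\alpha\le T$, and the third uses $(1-\frac1{2d})^d\ge\frac12$. For the last one, $1/\theta-1\ge(\kappa(\gamma)-1)/(1-\frac1{2d})$ gives
\[
\frac\alpha b=1-\frac{\alpha-1}{1/\theta-1}\ \ge\ 1-\gamma+3\eta\ \ge\ \frac{1-\gamma}{1-3\eta}.
\]
For a distribution $\pi$ on $A$, write $\ip\pi f=\sum_x\pi(x)f(x)$, and define
\[
D_\pi(f,\bar f)=\sum_{x\in A}\pi(x)\Big(\sqrt{f(x)}-\sqrt{\bar f(x)}\Big)^2,
\qquad
\ell(h,u)=b\,h(u)+\frac{4d}{T}.
\]

\begin{lemma}[Regret versus information]\label{lem:info}
For every $\bar f:A\to[0,1]$ there is a distribution $\pi$ on $A$ such that, for every $f\in\La$ with witness $h$ and every $u\in U$,
\[
(1-2\eta)\ip\pi{\bar f}\ \le\ \ell(h,u)+\Gamma D_\pi(f,\bar f).
\]
\end{lemma}

See Appendix~\ref{app:info} for the proof.

\paragraph{Remarks:}
We apply Theorem~\ref{thm:explore} to the convex envelope $\phi$ of $\bar f$. Simply playing points drawn from $\mu$ would lose a factor $\alpha$ twice, once between $f$ and $h$ and once between $\bar f$ and $\phi$. To test whether $y\in E_1$, we instead play a random action with mean $y$ whose expected cost under $\bar f$ is exactly $\phi(y)$. This avoids the second loss, which is what makes every ratio above $\alpha$ attainable.

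\section{Bandit Learning with Budget Constraints}\label{sec:policy}

Call a policy for the unconstrained problem \emph{$(R,\delta)$-good} if, against every adversary, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\sum_{t\le\tau}f_t(x_t)\le\beta\sum_{t\le\tau}f_t(x)+R
\qquad\text{for all }\tau\le T\text{ and all }x\in\X .
\end{equation}
We first reduce the constrained problem to finding a good policy, and then construct one.

\paragraph{The Regret Decomposition Inequality:}
Suppose that we have an $(R,\delta/T)$-good policy with $R\ge1$. Put
\[
M=\beta B_T+4R,\qquad \lambda=\frac1{4M},\qquad V=\frac MR .
\]
Let $Q_i(t)=\sum_{\tau\le t}g_{\tau,i}(x_\tau)$. Define the Lyapunov function and the surrogate cost by
\begin{equation}\label{eq:surrogate}
\Phi(t)=\frac1k\sum_{i=1}^ke^{\lambda Q_i(t)},\qquad
\hat f_t=Vf_t+\frac1k\sum_{i=1}^ke^{\lambda Q_i(t-1)}g_{t,i}.
\end{equation}
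Let $Z_t$ be the least power of two that is at least $V+\Phi(t-1)$. Then $\hat f_t/Z_t$ belongs to $\La$ and is fixed before $x_t$ is drawn, and the learner can compute its value at $x_t$. Algorithm~\ref{alg:budget} runs the good policy on these functions.

\begin{algorithm}[ht]
\caption{Bandit policy with budget constraints}\label{alg:budget}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} an $(R,\delta/T)$-good policy, the ratio $\beta$, the budget $B_T$.
\FOR{$t=1,\dots,T$}
\STATE If $t=1$ or $Z_t\ne Z_{t-1}$, start a fresh copy of the good policy.
\STATE Play the action $x_t$ of the current copy. Observe $f_t(x_t)$ and all $g_{t,i}(x_t)$.
\STATE Return the value $\hat f_t(x_t)/Z_t$ to the current copy.
\ENDFOR
\end{algorithmic}
\end{algorithm}

At most $T$ copies are started. Conditionally on the history at its start, each copy violates \eqref{eq:good} with probability at most $\delta/T$. We work on the event, of probability at least $1-\delta$, that none does.

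The sequence $Z_t$ is non-decreasing, and its distinct values sum to at most $2Z_T\le4(V+\Phi(T))$. Summing \eqref{eq:good} over the copies gives, for every $x^\star\in\X^\star$,
\begin{align*}
\sum_t\hat f_t(x_t)
&\le\beta\sum_t\hat f_t(x^\star)+4R\big(V+\Phi(T)\big)\\
&\stackrel{(a)}{\le}\beta V\sum_tf_t(x^\star)+\beta B_T\Phi(T)+4R\big(V+\Phi(T)\big)\\
&=\beta V\sum_tf_t(x^\star)+M\Phi(T)+4M,
\end{align*}
where (a) uses $Q_i(t-1)\le Q_i(T)$ and the feasibility of $x^\star$. On the other hand, $e^z-1\le2z$ on $[0,1]$ gives $\Phi(t)-\Phi(t-1)\le2\lambda\big(\hat f_t(x_t)-Vf_t(x_t)\big)$, so
\[
\sum_t\hat f_t(x_t)\ \ge\ V\sum_tf_t(x_t)+2M\big(\Phi(T)-1\big).
\]
Combining the two estimates and dividing by $M$, we obtain
\begin{equation}\label{eq:decomp}
\frac{\Reg_T(\beta)}{R}+\Phi(T)\ \le\ 6 .
\end{equation}

\subsection{Algorithm Design and Analysis}

We now construct a good policy, with the parameters \eqref{eq:params}. It maintains a distribution $p$ on the comparator set $U$. After playing $x$, it draws a bit $o$ with mean $f(x)$ and replaces $p$ by a distribution $p^+(\cdot\mid x,o)$. Write $P_f(1\mid x)=f(x)$ and $P_f(0\mid x)=1-f(x)$. The sampling distribution and the update are chosen together.

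\begin{lemma}\label{lem:step}
For every distribution $p$ on $U$ with full support, there are a distribution $\pi$ on $A$ and distributions $p^+(\cdot\mid x,o)\ge p/2$ on $U$ such that, for every $f\in\La$ with witness $h$ and every $u\in U$,
\begin{equation}\label{eq:step}
\sum_{x,o}\pi(x)P_f(o\mid x)\sqrt{\frac{p(u)}{p^+(u\mid x,o)}}
\ \le\ 1-\frac{(1-2\eta)\ip\pi f-\ell(h,u)}{8\Gamma}.
\end{equation}
\end{lemma}

Inequality \eqref{eq:step} says that whenever the learner overpays relative to $u$, the weight of $u$ tends to grow. Appendix~\ref{app:step} derives it from Lemma~\ref{lem:info} by the minimax theorem.

\begin{algorithm}[ht]
\caption{Unconstrained bandit policy for $\La$}\label{alg:base}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\alpha$, $T$, $\gamma$, and the sets $A$ and $U$ of Lemma~\ref{lem:grid}.
\STATE Let $p_1$ be uniform on $U$.
\FOR{$t=1,\dots,T$}
\STATE Take $(\pi_t,p_t^+)$ from Lemma~\ref{lem:step} with $p=p_t$.
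\STATE Play $x_t\sim\pi_t$, observe $f_t(x_t)$, and draw $o_t\sim\mathrm{Bernoulli}(f_t(x_t))$.
\STATE Set $p_{t+1}=p_t^+(\cdot\mid x_t,o_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Running Algorithm~\ref{alg:base} inside Algorithm~\ref{alg:budget} gives our upper bound.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $R=Cd^7\rho_T\log^2(dT/\delta)$, where $C$ is a sufficiently large universal constant. For every convex body $\X\subset\real^d$ and every $B_T\ge0$, there is a bandit policy such that, against every adversary, with probability at least $1-\delta$,
\[
\Reg_T(\beta)\le5R,
\qquad
\max_{1\le i\le k}\CC_{T,i}\le4(\beta B_T+4R)\log\big(k(6+\beta T)\big).
\]
In the unconstrained problem, $\E\,\Reg_T(\beta)=O(d^7\rho_T\log^2(dT))$ is achievable.
\end{theorem}

\paragraph{Remarks:}
For fixed $d$ and $\beta>\alpha$, we have $R=O(\log^2(T/\delta))$, with a constant depending on $d$, $\alpha$ and $\beta$. For $\alpha=\beta=1$, the theorem extends the finite-armed bandit guarantee of \citet{SMS25} to arbitrary convex costs and consumptions on a convex body. Proposition~\ref{prop:valley} shows that, for fixed $\alpha>1$, the consumption must be exponential in $d$ over long horizons, even when $B_T=0$. We have not optimized the power of $d$.

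\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Analysis of Algorithm \ref{alg:base}:}
Let $h_t$ be a witness for $f_t$, and let $\delta'=\delta/T$. For $u\in U$, put
\[
Y_\tau(u)=\sum_{t\le\tau}\big((1-2\eta)\ip{\pi_t}{f_t}-\ell(h_t,u)\big).
\]
By \eqref{eq:step} and $1-z\le e^{-z}$, the process $\sqrt{p_1(u)/p_{\tau+1}(u)}\,\exp\big(Y_\tau(u)/(8\Gamma)\big)$ is a non-negative supermartingale that starts at $1$. Its first factor is at least $|U|^{-1/2}$. Ville's maximal inequality and a union bound show that, with probability at least $1-\delta'/2$,
\begin{equation}\label{eq:ville1}
Y_\tau(u)\le8\Gamma\log\big(2|U|^{3/2}/\delta'\big)\qquad\text{for all }\tau\le T,\ u\in U.
\end{equation}
For $z\in[0,1]$ we have $e^{\eta z}\le1+\frac{\eta}{1-\eta}z$. Hence $\exp\sum_{t\le\tau}\big(\eta f_t(x_t)-\frac\eta{1-\eta}\ip{\pi_t}{f_t}\big)$ is also a supermartingale, and with probability at least $1-\delta'/2$,
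\begin{equation}\label{eq:ville2}
(1-\eta)\sum_{t\le\tau}f_t(x_t)\le\sum_{t\le\tau}\ip{\pi_t}{f_t}+\frac{\log(2/\delta')}{\eta}\qquad\text{for all }\tau\le T.
\end{equation}
For $x\in\X$, Lemma~\ref{lem:grid}(b) and $b\le2dT$ give $\ell(h_t,u(x))\le bf_t(x)+10d/T$. Combining this with \eqref{eq:ville1} and \eqref{eq:ville2},
\[
(1-3\eta)\sum_{t\le\tau}f_t(x_t)
\le b\sum_{t\le\tau}f_t(x)+10d+8\Gamma\log\big(2|U|^{3/2}/\delta'\big)+\frac{\log(2/\delta')}\eta .
\]
We divide by $1-3\eta\ge\frac12$, and use \eqref{eq:facts} and $\log|U|=O(d\log(dT))$. With probability at least $1-\delta'$, for all $\tau$ and $x$,
\begin{equation}\label{eq:base}
\sum_{t\le\tau}f_t(x_t)\le\frac{\alpha}{1-\gamma}\sum_{t\le\tau}f_t(x)+O\big(d^7\Psi(\gamma)\log^2(dT/\delta)\big).
\end{equation}

\paragraph{Choice of $\gamma$:}
Consider the three cases of Section~\ref{sec:problem}. In case (i) we have $R\ge T$, and every policy is good. In case (ii) we take $\gamma=\Delta$, so that $\alpha/(1-\gamma)=\beta$. In case (iii) we take the $\gamma$ with $\gamma T=\Psi(\gamma)=\rho_T$. We multiply \eqref{eq:base} by $1-\gamma$ and add $\gamma\sum_{t\le\tau}f_t(x_t)\le\rho_T$, which gives \eqref{eq:good} with the ratio $\alpha\le\beta$. In both of these cases $\Psi(\gamma)\le T$, as Section~\ref{sec:explore} requires. So an $(R,\delta/T)$-good policy always exists.

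Since $\Reg_T(\beta)\le T$ and $\rho_T\ge1$, taking $\delta=1/2$ proves the claim about the unconstrained problem.

\paragraph{Regret Bound:}
Since $\Phi(T)\ge1$, inequality \eqref{eq:decomp} gives $\Reg_T(\beta)\le5R$.

\paragraph{CC Bound:}
Since $\Reg_T(\beta)\ge-\beta T$ and $R\ge1$, inequality \eqref{eq:decomp} gives $e^{\lambda Q_i(T)}\le k\Phi(T)\le k(6+\beta T)$. Taking logarithms completes the proof. \qed

\section{Lower Bounds}\label{sec:lb}

The regret bound of Theorem~\ref{thm:main} is optimal in every regime, up to a factor polynomial in $d$ and $\log T$.

\begin{theorem}\label{thm:lb}
Let $\X$ be the $d$-dimensional simplex. For all $\beta\ge\alpha\ge1$, all $T\ge2$ and every bandit policy for the unconstrained problem, there is a fixed sequence $f_1,\dots,f_T\in\La$ such that
\[
\E\,\Reg_T(\beta)\ \ge\ c\,d^{-6}\rho_T,
\]
where $c>0$ is a universal constant.
\end{theorem}

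\paragraph{Proof outline:}
Approximate convexity allows a cost that equals $1$ everywhere, except for a well of depth $\gamma$ on the copy $\theta\X+(1-\theta)u$, where $\theta=1/\kappa(\gamma)$. If the cost is multiplied by noise, the learner needs about $\gamma^{-2}$ visits to notice the well. The well occupies a fraction $\theta^d$ of the volume, which suggests a regret of $\gamma\cdot\gamma^{-2}\theta^{-d}=\Psi(\gamma)$.

The difficulty is that a well of small volume need not be hard to find. If $\X$ is centrally symmetric and $\theta\ge1/2$, then every copy contains the center. We need a law for $u$ under which \emph{every} point is covered with probability about $\theta^d$. On the simplex such a law exists for all $\theta$.

\begin{lemma}[Fractional packing]\label{lem:packing}
Let $\X$ be the $d$-dimensional simplex and let $\theta\in(0,1)$. There is a random point $u\in\X$ such that
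\[
\Prob\big(y\in\theta\X+(1-\theta)u\big)\le22(d+1)^2\,\theta^d\qquad\text{for every }y\in\X .
\]
\end{lemma}

The construction is suggested by a classical property of the exponential distribution \citep{GL80}. If $E$ and $E'$ are standard exponential, $I$ is Bernoulli with mean $1-\theta$, and all three are independent, then $\theta E+IE'$ is again standard exponential. Both proofs are in Appendix~\ref{app:lb}.

\paragraph{Remarks:}
To make the benchmark as strong as possible, the costs in this proof drop to their witness at a single point. The class allows such a discontinuity. If a modulus of continuity is imposed on the costs, the optimal rate may be smaller, particularly for $\beta$ near $\alpha$. By Proposition~\ref{prop:valley}, the exponential base is at least $\alpha$ even for Lipschitz costs.

\section{Conclusion}\label{sec:conclusion}

Approximate convexity suffices for learning from function values, under adversarial budgets and at every ratio $\beta\ge\alpha$. The minimax regret is $\rho_T$, up to a factor polynomial in $d$ and $\log T$. Three questions remain. First, Algorithm~\ref{alg:base} solves a convex feasibility problem of exponential size in each round, and we do not know whether a running time of $\mathrm{poly}(d,T)$ can give the same guarantee. Second, the polynomial factors in our two bounds differ. Third, we have shown that the regret is optimal, but we have not determined the best trade-off between regret and consumption.

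\appendix

\section{Proofs for the Upper Bound}

Write $|K|$ for the volume of a set $K\subset\real^d$, and $\mathbb B$ for the Euclidean unit ball. We use two classical facts.
\begin{itemize}
\item \emph{John's theorem} \citep{J48}. Every convex body has an affine image $K$ with $\mathbb B\subseteq K\subseteq d\,\mathbb B$.
\item \emph{Isoperimetry} \citep{LS90,DF91}. If $L$ is a convex body and $K$ is a full-dimensional polytope, then
\begin{equation}\label{eq:iso}
\mathrm{area}(\partial K\cap\operatorname{int}L)\ \ge\ \frac{\min\{|L\cap K|,\ |L\setminus K|\}}{\operatorname{diam}L}.
\end{equation}
Here area is $(d-1)$-dimensional measure, which is counting measure when $d=1$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:explore}}\label{app:explore}

\paragraph{The measure:}
Let $m=\min\phi$, attained at $z_0$. For $0\le j\le J$, put
\[
s_j=m+\frac{(5/4)^{j/d}}{T},\qquad K_j=\{z\in P:\phi(z)\le s_j\}.
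\]
The choice of $J$ gives $K_J=P$. By convexity, $z_0+(4/5)^{1/d}(K_{j+1}-z_0)\subseteq K_j$. So the $K_j$ are nested full-dimensional polytopes, and
\begin{equation}\label{eq:growth}
|K_{j+1}|\le\tfrac54|K_j| .
\end{equation}
Let $\mu_j$ be the uniform distribution on $K_j$. Let $\nu_j$ be the normalized area measure on $\partial K_j$, computed in affine coordinates in which $\mathbb B\subseteq K_j\subseteq d\,\mathbb B$. Decomposing $K_j$ into cones over its facets shows that, in these coordinates,
\begin{equation}\label{eq:area}
\mathrm{area}(\partial K_j)\le d\,|K_j| .
\end{equation}
Let $\mu$ be the average of the $2(J+1)$ measures $\mu_j$ and $\nu_j$. It suffices to show that one of them gives mass at least $\theta^d/(16d^2)$ to $E_1\cup E_2$.

\paragraph{The level:}
Let $S(z)=\theta z+(1-\theta)u$ and $\omega_j=\mu_j\{z:S(z)\in K_j\}$. Since $S(P)\subseteq P$, we have $\omega_J=1$. If $\omega_0\ge\frac12$, take $j=0$. Otherwise take an index $j$ with $\omega_j<\frac12\le\omega_{j+1}$. Put $s=s_j$. This choice depends on neither $h$ nor $v$.

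Given $h$ and $v$, let $C=\{z\in K_j:h(z)\le v\}$. If $\mu_j(C)<\frac78$, then $\mu_j(E_1)>\frac18$ and we are done. So assume that $\mu_j(C)\ge\frac78$. Then $L=S(C)\subseteq P$ is a convex body, and the convexity of $h$ gives $h\le\theta v+(1-\theta)h(u)$ on $L$. Therefore
\[
L\cap\{\phi\ge s-1/T\}\subseteq E_2 .
\]

\paragraph{Case I: $\omega_0\ge\frac12$.}
Here $s-1/T=m$, so $L\subseteq E_2$. Moreover $\mu_0(L)\ge(\frac12-\frac18)\theta^d$, which suffices.

\paragraph{Case II: $\omega_j<\frac12\le\omega_{j+1}$.}
By \eqref{eq:growth},
\[
|\{z\in K_j:S(z)\in K_{j+1}\}|\ \ge\ \tfrac12|K_{j+1}|-|K_{j+1}\setminus K_j|
=|K_j|-\tfrac12|K_{j+1}|\ \ge\ \tfrac38|K_j| .
\]
Also, $S$ maps more than half of $K_j$ outside $K_j$. Since $C$ misses at most one eighth of $K_j$,
\[
|L\cap K_{j+1}|\ge\tfrac14\theta^d|K_j|,\qquad |L\setminus K_j|\ge\tfrac38\theta^d|K_j| .
\]
Suppose first that $|L\cap(K_{j+1}\setminus K_j)|\ge\frac18\theta^d|K_j|$. We have $\phi>s$ on this set, so $\mu_{j+1}(E_2)\ge\theta^d/10$ by \eqref{eq:growth}.

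Otherwise $|L\cap K_j|\ge\frac18\theta^d|K_j|$. Pass to the coordinates that define $\nu_j$. Ratios of volumes are unchanged, and $S$ is still a homothety with ratio $\theta$, so $\operatorname{diam}L\le2d$. Then \eqref{eq:iso} and \eqref{eq:area} give
\[
\nu_j(\operatorname{int}L)\ \ge\ \frac{\theta^d|K_j|/8}{2d\cdot d\,|K_j|}=\frac{\theta^d}{16d^2}.
\]
A point of $\partial K_j\cap\operatorname{int}L$ is interior to $P$, so $\phi=s$ there by continuity. All such points therefore belong to $E_2$. \qed

\subsection{Proof of Lemma \ref{lem:grid}}\label{app:grid}

The statement is affinely invariant, so assume that $\mathbb B\subseteq\X\subseteq d\,\mathbb B$. Let $\varepsilon=T^{-2}$. For $y\in(1-\varepsilon)\X$ we have $y+\varepsilon\mathbb B\subseteq\X$. Hence every convex $h:\X\to[0,1]$ is $\varepsilon^{-1}$-Lipschitz on $(1-\varepsilon)\X$.

Choose a polytope $P$ with $(1-2\varepsilon)\X\subseteq P\subseteq(1-\varepsilon)\X$, and triangulate it with simplices of diameter at most $\varepsilon^2$. This gives (a). Let $U$ be an $\varepsilon^2$-net of $P$ with at most $(3d/\varepsilon^2)^d$ points, and let $u(x)$ be a point of $U$ nearest to $(1-2\varepsilon)x$. By convexity, $h((1-2\varepsilon)x)\le h(x)+2\varepsilon$, and (b) follows. \qed

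\subsection{Proof of Lemma \ref{lem:info}}\label{app:info}

Let $m=\min_A\bar f$, attained at $x_0$. If $m=0$, the point mass at $x_0$ proves the lemma. So assume that $m>0$.

\paragraph{The distribution:}
For $y\in P$, let $\phi(y)$ be the minimum of $\ip q{\bar f}$ over the distributions $q$ on $A$ with mean $y$, and let $q_y$ be a minimizer. By linear programming duality, $\phi$ is a maximum of finitely many affine functions, with values in $[m,1]$. Choose a simplex of the triangulation that contains $y$, and let $c_y$ be a vertex of that simplex at which $\bar f$ is largest. Then
\[
\ip{q_y}{\bar f}=\phi(y),\qquad\bar f(c_y)\ge\phi(y).
\]
We break all ties lexicographically, which makes these choices measurable.

Let $\mu$ be the measure of Theorem~\ref{thm:explore} for $\phi$. Draw $y\sim\mu$, and let the \emph{probe} $q$ be either $q_y$ or the point mass at $c_y$, each with probability $\frac12$. Put
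\[
r=\ip q{\bar f}\ge m,\qquad \chi=\frac{\eta m}{\eta m+r-m}.
\]
With probability $\chi$ draw an action from $q$, and otherwise take $x_0$. Let $\pi$ be the law of this action. Then
\begin{equation}\label{eq:pi}
\ip\pi{\bar f}=m+\E[\chi(r-m)]\le(1+\eta)m,
\qquad
D_\pi(f,\bar f)\ge\E\big[\chi D_q(f,\bar f)\big].
\end{equation}
Fix $f$, $h$ and $u$, and write $\ell=\ell(h,u)\ge0$. By \eqref{eq:pi}, $(1-2\eta)\ip\pi{\bar f}\le(1-\eta)m$. We may therefore assume that $\ell\le(1-\eta)m$, and it suffices to prove $m-\ell\le\Gamma D_\pi(f,\bar f)$.

\paragraph{Revealing probes:}
Let $\sigma(z)=\frac{1-a}2(z-\ell)$. Since $r\ge m\ge\ell\ge0$, we have $0\le\sigma(r)\le r/2$. Call a probe \emph{revealing} if $|\ip qf-r|\ge\sigma(r)$. Take the level $s$ of Theorem~\ref{thm:explore} for $u$ and $\theta$, and put $v=s+\sigma(s)$.

If $y\in E_1$, then $q_y$ is revealing. Indeed, $r=\phi(y)\le s$, and Jensen's inequality gives
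\[
\ip{q_y}f\ge\ip{q_y}h\ge h(y)>v\ge r+\sigma(r).
\]

If $y\in E_2$, then the point mass at $c_y$ is revealing. Indeed, $r=\bar f(c_y)\ge s-1/T$, so $v\le r+\sigma(r)+\frac{3-a}{2T}$. Since $a\le1$ and $a(3-a)\le2$, this gives $av\le ar+\sigma(r)+1/T$. Hence
\begin{align*}
f(c_y)&\stackrel{(a)}{\le}\alpha h(y)+\frac1T
\ \stackrel{(b)}{\le}\ av+\alpha(1-\theta)h(u)+\frac1T\\
&\le ar+\sigma(r)+\alpha(1-\theta)h(u)+\frac2T
\ \stackrel{(c)}{\le}\ ar+\sigma(r)+(1-a)\ell\ =\ r-\sigma(r).
\end{align*}
Step (a) uses $f\le\alpha h$, Lemma~\ref{lem:grid}(a) and $\alpha\le T$. Step (b) uses $y\in E_2$. Step (c) uses the definitions of $b$ and $\ell$, together with $1-a\ge\frac1{2d}$.

By Theorem~\ref{thm:explore}, the probe is revealing with probability at least $\theta^d/(64d^2(J+1))$.

\paragraph{The information in a revealing probe:}
For a revealing probe, the triangle inequality in $L^2(q)$ and the concavity of the square root give
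\[
D_q(f,\bar f)\ge\big(\sqrt{\ip qf}-\sqrt r\big)^2
\ge\big(\sqrt{r+\sigma(r)}-\sqrt r\big)^2
\ge\frac{\sigma(r)^2}{5r}\ge\frac{(r-\ell)^2}{80d^2r},
\]
where the third inequality uses $\sigma(r)\le r/2$. Since $\ell\le(1-\eta)m$, we have $r-\ell\ge\eta m+r-m$, and so $\chi(r-\ell)\ge\eta m$. Also $(r-\ell)/r\ge(m-\ell)/m$. Thus $\chi D_q(f,\bar f)\ge\eta(m-\ell)/(80d^2)$. By \eqref{eq:pi},
\[
D_\pi(f,\bar f)\ \ge\ \frac{\theta^d}{64d^2(J+1)}\cdot\frac{\eta(m-\ell)}{80d^2}=\frac{m-\ell}{\Gamma},
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

\paragraph{Reduction to a prior:}
Use the variables $\pi$ and $w(x,o,u)=\pi(x)p^+(u\mid x,o)$. They range over the compact convex set on which $\pi$ is a distribution, $w(x,o,u)\ge\pi(x)p(u)/2$, and $\sum_uw(x,o,u)=\pi(x)$. When $\pi(x)=0$, we put $p^+(\cdot\mid x,o)=p$.

For a triple $(f,h,u)$, let $\Lambda_{f,h,u}(\pi,w)$ be the left side of \eqref{eq:step} minus the right side. Its non-affine terms are non-negative multiples of $\pi(x)^{3/2}w(x,o,u)^{-1/2}$, taken to be zero when $\pi(x)=0$. This is the perspective of the convex function $z^{-1/2}$, and on our domain it is at most $\pi(x)\sqrt{2/p(u)}$. Hence $\Lambda_{f,h,u}$ is convex and continuous.

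We need a point at which all these functions are non-positive. By compactness, it suffices to treat finitely many triples. By the minimax theorem for continuous convex-concave functions on compact convex sets \citep{S58}, it then suffices to find, for each finitely supported law $\nu$ of $(f,h,u)$, a point with $\E_\nu\Lambda_{f,h,u}\le0$.

\paragraph{The response to a prior:}
Put $\bar f=\E_\nu f$, and let $\nu(u)$ be the marginal law of $u$. For $\nu(u)>0$, put $f_u=\E_\nu[f\mid u]$ and $h_u=\E_\nu[h\mid u]$. Then $f_u\in\La$ with witness $h_u$. Take $\pi$ from Lemma~\ref{lem:info} for $\bar f$. Let
\[
\nu(u\mid x,o)=\frac{\nu(u)P_{f_u}(o\mid x)}{P_{\bar f}(o\mid x)},\qquad
p^+(u\mid x,o)=\frac{\nu(u\mid x,o)+p(u)}2,
\]
where the posterior is arbitrary if the denominator vanishes. By the convexity of $z^{-1/2}$,
\[
\nu(u\mid x,o)\sqrt{\frac{p(u)}{p^+(u\mid x,o)}}\ \le\ \frac{\nu(u\mid x,o)+\sqrt{\nu(u\mid x,o)\,p(u)}}{2}.
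\]
So the $\nu$-average of the left side of \eqref{eq:step} is at most
\begin{equation}\label{eq:avg}
\frac12+\frac12\sum_x\pi(x)\sum_u\sqrt{\nu(u)p(u)}\,G_u(x),
\qquad\text{where } G_u(x)=\sum_o\sqrt{P_{f_u}(o\mid x)P_{\bar f}(o\mid x)} .
\end{equation}
Write $e_u(x)=\big(\sqrt{f_u(x)}-\sqrt{\bar f(x)}\big)^2$. Then $0\le G_u(x)\le1-\frac12e_u(x)$. By the Cauchy--Schwarz inequality and $G_u^2\le G_u$,
\[
\sum_u\sqrt{\nu(u)p(u)}\,G_u(x)\le\Big(\sum_u\nu(u)G_u(x)\Big)^{1/2}\le1-\frac14\sum_u\nu(u)e_u(x).
\]
Hence \eqref{eq:avg} is at most $1-\frac18\sum_u\nu(u)D_\pi(f_u,\bar f)$. On the other hand, the $\nu$-average of the right side of \eqref{eq:step} equals
\[
1-\frac1{8\Gamma}\sum_u\nu(u)\big((1-2\eta)\ip\pi{\bar f}-\ell(h_u,u)\big).
\]
By Lemma~\ref{lem:info}, this is at least $1-\frac18\sum_u\nu(u)D_\pi(f_u,\bar f)$. \qed

\section{Proofs for the Lower Bound}\label{app:lb}

Put $n=d+1$. For $z\in\real_+^n$, write $|z|=\sum_iz_i$. We identify the simplex with $\X=\{y\in\real^n_+:|y|=1\}$. Inequalities between vectors are coordinatewise. For $y,u\in\X$,
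\[
y\in\theta\X+(1-\theta)u\iff y\ge(1-\theta)u .
\]

\subsection{Proof of Lemma \ref{lem:packing}}

In this proof, let $\lambda=1-\theta$. If $\lambda n<1$, then $\theta^d\ge(1-1/n)^{n-1}\ge1/e$ and the claim is trivial. So assume that $\lambda n\ge1$, and put $s=\lambda n/\theta$.

Let $\mathcal M$ be the product measure on $\real^n_+$ in which each factor is a unit atom at $0$ plus $s$ times Lebesgue measure. For $y\in\real_+^n$ and $t>0$,
\begin{equation}\label{eq:M}
\int_{z\le y}e^{s|z|}\,\mathcal M(dz)=e^{s|y|},
\qquad
\mathcal M\{|z|\le t\}=\sum_{j=0}^n\binom nj\frac{(st)^j}{j!}.
\end{equation}
The first identity holds coordinate by coordinate. The second follows by summing over the possible supports of $z$.

Let $\Sigma=\{z:\lambda<|z|\le\lambda(1+1/s)\}$. Draw $z$ from $\mathcal M$ restricted to $\Sigma$ and normalized, and put $u=z/|z|$. If $y\in\X$ and $\lambda u\le y$, then $z\le(1+1/s)y$. The first identity in \eqref{eq:M} therefore gives
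\begin{equation}\label{eq:num}
\Prob(\lambda u\le y)\ \le\ \frac{e^{-s\lambda}\,e^{s+1}}{\mathcal M(\Sigma)}=\frac{e^{\lambda n+1}}{\mathcal M(\Sigma)} .
\end{equation}
Now use the second identity, keep a single term, and apply $(1+1/s)^j-1\ge j/s$. For every $1\le j\le n$,
\[
\mathcal M(\Sigma)\ \ge\ \binom nj\frac{(s\lambda)^j}{j!}\cdot\frac js
=\theta^{-d}e^{\lambda n}\cdot
\left[\binom d{j-1}\lambda^{j-1}\theta^{d-j+1}\right]\cdot
\left[e^{-\lambda n}\frac{(\lambda n)^j}{j!}\right].
\]
Take $j=\lfloor\lambda n\rfloor+1$. Then $j-1$ is a mode of the $\mathrm{Binomial}(d,\lambda)$ law, so the first bracket is at least $1/n$.

The number $j-1$ is also a mode of the $\mathrm{Poisson}(\lambda n)$ law. By Markov's inequality, this law puts mass at least $\frac12$ on $\{0,\dots,2n-1\}$, so its mode has mass at least $1/(4n)$. The second bracket is $\lambda n/j\ge\frac12$ times that mass.

Thus $\mathcal M(\Sigma)\ge\theta^{-d}e^{\lambda n}/(8n^2)$, and \eqref{eq:num} is at most $8en^2\theta^d\le22n^2\theta^d$. \qed

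\subsection{Proof of Theorem \ref{thm:lb}}

Fix a policy and a positive $\gamma\in[\Delta,1]$. We construct a random sequence of costs, drawn before the game, on which the expected regret is $\Omega(d^{-6}\min\{\gamma T,\Psi(\gamma)\})$. The theorem follows by maximizing over $\gamma$ and fixing a realization.

\paragraph{The instances:}
An instance is specified by a depth $\zeta\in[\gamma,1]$, a length $T_0\le T$, a random point $u\in\X$, and convex functions $H_u:\X\to[1-\zeta,\alpha]$ with $H_u(u)=1-\zeta$. Put $F_u=\min\{1,H_u\}$, so that $H_u/\alpha\le F_u\le H_u$.

Let $u'=(1-\varepsilon)u+\varepsilon u''$, where $\varepsilon>0$ and $u''$ is uniform on $\X$. Let $\xi_1,\xi_2,\dots$ have density $3(1-x)^2$ on $[0,1]$, which has mean $\frac14$. The variables $u,u'',\xi_1,\xi_2,\dots$ are independent. For $t\le T_0$, define
\[
f_t(y)=\xi_tF_u(y)\quad(y\ne u'),\qquad f_t(u')=\xi_tH_u(u')/\alpha,
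\]
and let $f_t=0$ for $t>T_0$. For $t\le T_0$, the function $\xi_tH_u/\alpha$ is a witness, so all the costs belong to $\La$.

Against the costs $\xi_tF_u$, the actions of the policy are independent of $u''$. So the policy almost surely never plays $u'$, and its run is the same as against $\xi_tF_u$. By convexity, $H_u(u')\le1-\zeta+\alpha\varepsilon$. Comparing with the action $u'$, and using $\beta/\alpha=1/(1-\Delta)$, we get
\begin{equation}\label{eq:lbreg}
\E\,\Reg_T(\beta)\ \ge\ \frac14\left(\frac{\zeta-\Delta}{1-\Delta}\,T_0-\E\sum_{t\le T_0}\big(1-F_u(x_t)\big)\right)-\beta\varepsilon T_0 .
\end{equation}
Only the last term depends on $\varepsilon$. We take $\varepsilon$ small enough that it is negligible, and omit it below.

\paragraph{The information in a visit:}
Call round $t\le T_0$ a \emph{visit} if $F_u(x_t)<1$. For an integer $m\ge0$, let $\Prob_m$ be the law of the experiment in which the first $m$ visits return $\xi_tF_u(x_t)$ and all other rounds return $\xi_t$. This experiment coincides with the true one until visit number $m+1$ has been made. Under $\Prob_0$, the actions are independent of $u$.

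The variable $X=\xi_1/(1-\xi_1)$ has $\E X=\frac12$ and $\E X^2=1$. For $0\le z\le\frac12$, the Kullback--Leibler divergence of the law of $(1-z)\xi_1$ from the law of $\xi_1$ is therefore
\[
-\log(1-z)-2\,\E\log(1+zX)\ \le\ (z+z^2)-2\Big(\frac z2-\frac{z^2}2\Big)=2z^2 .
\]
By the chain rule and Pinsker's inequality, the joint laws of $u$, the actions and the observations satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}(\Prob_m,\Prob_0)\le\zeta\sqrt m\qquad\text{whenever }\zeta\sqrt m\le\tfrac12 .
\end{equation}

\paragraph{A linear instance:}
Let $\zeta=\min\{1,4\gamma\}$, so that $\frac{\zeta-\Delta}{1-\Delta}\ge\frac34\zeta$. Let $u$ be uniform on two vertices of $\X$, and let $H_u(y)=1-\zeta\ip uy$. Put $m=\lfloor1/(64\zeta^2)\rfloor$ and $T_0=\min\{T,m+1\}$.

The joint law of $u$ and the first $T_0$ actions is the same as under $\Prob_m$. Under $\Prob_0$, the mean of $\ip u{x_t}$ is at most $\frac12$. By \eqref{eq:tv}, its true mean is at most $\frac58$. Hence \eqref{eq:lbreg} gives expected regret at least
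\begin{equation}\label{eq:linear}
\frac{\zeta T_0}{32}=\Omega\big(\min\{\gamma T,\ 1/\gamma\}\big).
\end{equation}

\paragraph{The hidden well:}
Now let $\zeta=\min\{1,\gamma n/d\}$ and $\theta=1/\kappa(\zeta)$. Then
\[
\gamma\le\zeta\le2\gamma,\qquad
\frac{\zeta-\Delta}{1-\Delta}\ge\frac\zeta n,\qquad
\theta^{-d}\ge\Big(\frac dn\Big)^d\kappa(\gamma)^d\ge\frac{\kappa(\gamma)^d}{e}.
\]
Put $N=\theta^{-d}/(22n^2)$. If $N<512n^3$, then $\kappa(\gamma)^d=O(d^5)$, and \eqref{eq:linear} already proves the claim. So assume that $N\ge512n^3$, which implies $\theta<1$.

Take $u$ from Lemma~\ref{lem:packing}, and define
\[
H_u(y)=1-\zeta+(\alpha-1+\zeta)\max_{i:\,u_i>0}\Big(1-\frac{y_i}{u_i}\Big).
\]
The maximum is convex in $y$, lies in $[0,1]$ on $\X$, and vanishes at $u$. So $H_u$ has the required properties. Since $\theta=\zeta/(\alpha-1+\zeta)$, a visit requires $x_t\ge(1-\theta)u$. Put
\[
T_0=\min\Big\{T,\ \Big\lfloor\frac{N}{512n^3\zeta^2}\Big\rfloor\Big\}\ge1,
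\qquad
m=\Big\lfloor\frac{8nT_0}{N}\Big\rfloor .
\]
These choices give $m\le T_0/(4n)$ and $\zeta\sqrt m\le1/(8n)$.

Let $Y$ be the number of visits. By Lemma~\ref{lem:packing}, the mean of $Y$ under $\Prob_0$ is at most $T_0/N$. Markov's inequality then gives $\Prob_0(Y>m)\le1/(8n)$. The event $\{Y>m\}$ has the same probability in the true experiment as under $\Prob_m$, and by \eqref{eq:tv} this probability is at most $1/(4n)$. Therefore
\[
\E\sum_{t\le T_0}\big(1-F_u(x_t)\big)\le\zeta\,\E Y\le\zeta\Big(m+\frac{T_0}{4n}\Big)\le\frac{\zeta T_0}{2n}.
\]
By \eqref{eq:lbreg}, the expected regret is at least
\[
\frac{\zeta T_0}{8n}\ \ge\ \frac1{8n}\min\Big\{\zeta T,\ \frac{N}{1024n^3\zeta}\Big\}
=\Omega\big(d^{-6}\min\{\gamma T,\Psi(\gamma)\}\big).
\]
This completes the proof. \qed

\end{document}
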